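# A BICKEL–ROSENBLATT STATISTIC OVER THE WHOLE LINE AND THE LIMITS OF ITS WEIGHTED BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

SUMMARY

Mojirsheibani (2010) showed that any i.i.d. weights with unit variance and an exponential moment can be used to bootstrap the Bickel–Rosenblatt statistic on a compact interval where the density $f$ is positive. We examine how much of this survives on the whole line, including the tails and zeros of $f$. The classical denominators $\sqrt f$ and $\sqrt{f_n}$ break down there, and we replace them by $\sqrt{\max(f,f_n)}$. Under smoothness and tail conditions on $f$, for a class of compactly supported kernels and a range of power bandwidths, we derive a double exponential limit. Efron's bootstrap, Poisson weights and Mammen's weights then give asymptotically exact bands without trimming. The free choice of weights, however, is lost. With Gaussian weights and a nonuniform kernel, the coverage tends to one even for normal data. For power tails, and nonnegative weights satisfying an explicit condition, we compute the limiting coverage. It is nominal if and only if the skewness of the weights is $1$ or $3(\int K^2)^2/\int K^3-1$.

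*Keywords and phrases:* Confidence band, kernel density estimator, moderate deviations, weighted bootstrap.

*AMS Classification:* 62G07, 62G09, 62G15, 60G70.

## 1 Introduction

Consider a random sample $X_1,\dots,X_n$ from a distribution $F$ with density $f$, and the kernel estimator
$$f_n(t)=(nh)^{-1}\sum_{i=1}^nK((t-X_i)/h),\qquad h=n^{-\delta}.$$
Confidence bands whose width follows the local standard deviation of $f_n$ are usually based on
$$M_n=\sup_{0\le t\le1}\sqrt{\frac{nh}{f(t)}}\,|f_n(t)-f(t)|\qquad\text{or}\qquad \widehat M_n=\sup_{0\le t\le1}\sqrt{\frac{nh}{f_n(t)}}\,|f_n(t)-f(t)|.$$
Put $\lambda=\int K^2$ and $\lambda_3=\int K^3$. We use the following conditions.

**Condition (K)**

**K(i).** $K$ is a symmetric probability density, nonincreasing on $[0,\infty)$ and zero outside $[-A,A]$.

**K(ii).** $K$ is Lipschitz on $[-A,A]$. It may jump to zero at $\pm A$.

**K(iii).** $K(0)\le2\lambda$.

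Every log-concave kernel satisfies K(iii), as one sees by integrating $K(x)^2\ge K(0)K(2x)$. Thus the uniform, triangular, Epanechnikov and truncated Gaussian kernels are all covered.

**Condition (f)**

For some $\beta\in[2,4]$, the function $f^{1/\beta}$ is Lipschitz, and $f$ is twice differentiable with $|f''|\le Cf^{1-2/\beta}$.

For $\beta=2$ this is the classical smoothness condition with the positivity requirement removed. Finite normal mixtures and Student densities satisfy it with $\beta=4$.

Let $\varphi$ be the standard normal density, $K_1=K(A)^2/\lambda$, $K_2=(2\lambda)^{-1}\int_{-A}^A(K')^2$, and
$$p(u)=\begin{cases}K_1u\,\varphi(u),&K_1>0,\\ (K_2/\pi)^{1/2}\varphi(u),&K_1=0.\end{cases}$$
The result of Bickel and Rosenblatt (1973) can be written as follows.

**Theorem 1.** *Assume K(i), K(ii) and (f) with $\beta=2$. Let $f>0$ on $[0,1]$ and $1/5<\delta<1/2$. With $u=\sqrt{2\delta\log n}$ and $d=u+u^{-1}\log(p(u)/h)$,*
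$$P\{u(M_n/\sqrt\lambda-d)\le z\}\to\exp(-2e^{-z}),$$
*and the same holds for $\widehat M_n$.*

Mojirsheibani (2010) obtained this limit for the weighted bootstrap versions of both statistics. His weights need only unit variance and an exponential moment. We ask how far that result can be carried beyond a compact set on which $f$ is positive.

The closest work on unbounded sets is that of Giné, Koltchinskii and Zinn (2004) and Giné, Koltchinskii and Sakhanenko (2004). They give rates and limit laws for deviations weighted by at most a multiple of $f^{-b}$, with $b<1/2$. The exponent $1/2$, which equalizes the variance, lies outside this range. Chernozhukov, Chetverikov and Kato (2014) treat Studentized multiplier bands when the normalized variance is bounded away from zero.

On the whole line $\widehat M_n$ is infinite for every positive density, and $M_n$ can be dominated by a single extreme observation. We therefore take the smaller of the two ratios at each point:
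$$T_n=\sup_{-\infty<t<\infty}\frac{\sqrt{nh}\,|f_n(t)-f(t)|}{\sqrt{\max\{f_n(t),f(t)\}}},\qquad 0/0=0.$$
This denominator is borrowed from the relative deviation inequalities of Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi (2005, Section 5). Those inequalities give upper bounds. In this article we find the limit law of $T_n$ and study which weights reproduce it.

## 2 Main Results

Weights with third central moment one are familiar from Mammen (1993). For maxima of many sums, their advantages were studied by Deng and Zhang (2020) and Koike (2024). In our problem the skewness of the weights can change the limit of the coverage probability, even for a fixed density and a power bandwidth.

**Condition (M)**

The weights $w,w_1,w_2,\dots$ are i.i.d. and independent of the data, with $Ew=\operatorname{Var}w=1$ and $Ee^{t|w|}<\infty$ for some $t>0$.

This is Mojirsheibani's condition, with the irrelevant mean fixed at one. Let
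$$f_{nn}(t)=(nh)^{-1}\sum_{i=1}^n(1+w_i-\bar w)K((t-X_i)/h).$$
Define $T_{nn}$ and $M_{nn}$ by substituting $(f_{nn},f_n)$ for $(f_n,f)$ in $T_n$ and $M_n$. In Efron's (1979) bootstrap, multinomial counts replace $1+w_i-\bar w$.

Write $P^*$ for probability given the data. Fix $\alpha\in(0,1)$, and let $\hat c_n$ be the $(1-\alpha)$-quantile of $T_{nn}$ under $P^*$. With $b_n=\hat c_n^2/(nh)$, the number $C_n=P\{T_n\le\hat c_n\}$ is the coverage probability of the band
$$f_n-\sqrt{b_nf_n}\ \le\ f\ \le\ f_n+b_n/2+\sqrt{b_nf_n+b_n^2/4}\qquad\text{on }\mathbb R.\tag{2.1}$$

We need one condition on the tails of $f$ and one on the weights. Let $L(y)$ be the Lebesgue measure of $\{f>y\}$.

**Condition (T)**

For some $C$ and all small $y>0$, $\ P\{f(X_1)\le y\}\le yL(y)\log^C(1/y)$.

The left side is at most $\int_0^yL$. By Karamata's theorem, (T) therefore holds if $L$ is regularly varying at zero with index $-\tau$, where $0\le\tau<1$. Compactly supported densities and finite normal mixtures have $\tau=0$. The Student density with $\nu$ degrees of freedom has $\tau=1/(\nu+1)$.

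Put $m=E(w-1)^3$ and $\theta_K=\lambda_3/(3\lambda^2)$. Under (K), $1/3\le\theta_K\le2/3$. For $s\le1/(2\lambda)$ define
$$q(s)=\begin{cases}\lambda s^2/2,&s\le0,\\ (1-\sqrt{1-2\lambda s})^2/(2\lambda),&s>0,\end{cases}\qquad
\Psi(s)=\int\Big(Ee^{\{s(w-1)-q(s)\}K(x)}-1\Big)dx,$$
and let $\Sigma=[-1/\lambda,\,1/(2\lambda)]$.

**Condition (W)**

The weights are nonnegative, and $Ee^{tw}<\infty$ for some $t>K(0)/(2\lambda)$. Moreover, $0<m\theta_K<1$, and $\Psi(s)<0$ for all nonzero $s\in\Sigma$.

The norming constants are as follows. Let $y_n=(\log n)^3/(nh)$ and
$$u_n=\sqrt{2\log(L(y_n)/h)},\qquad g_n(t)=\frac{u_n^3}{2}\sqrt{\frac{\lambda}{nhf(t)}}\in(0,\infty].$$
For $0<\theta<1$ put
$$V_n(\theta)=\frac1{2h}\int\Big(e^{-\theta g_n(t)}+e^{-(1-\theta)g_n(t)}\Big)dt,\qquad d_n(\theta)=u_n+\frac{\log\{p(u_n)V_n(\theta)\}}{u_n}.$$
The quantity $V_n(\theta)$ plays the role of $1/h$ in Theorem 1.

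**Theorem 2.** *Assume (K), (f) and (T), and let $1/(1+\beta)<\delta<1$.*

*(a) For every real $z$,*
$$P\{u_n(T_n/\sqrt\lambda-d_n(\theta_K))\le z\}\to\exp(-2e^{-z}).$$

*(b) Under (M) and (W), for every real $z$,*
$$P^*\{u_n(T_{nn}/\sqrt\lambda-d_n(m\theta_K))\le z\}\to\exp(-2e^{-z})\quad\text{in probability}.$$

*(c) Conditions (M) and (W) hold, with $m=1$, for Poisson(1) weights and for Mammen's weights, which equal $(3\mp\sqrt5)/2$ with probabilities $(5\pm\sqrt5)/10$. The conclusion of (b), with $m=1$, also holds for Efron's bootstrap.*

**Corollary 2.1.** *Assume (K), (f) and (T), and let $1/(1+\beta)<\delta<1$.*

*(a) For the three schemes in Theorem 2(c), $C_n\to1-\alpha$.*

*(b) Let $L$ be regularly varying at zero with index $-\tau$, $0\le\tau<1$. Under (M) and (W),*
$$C_n\to(1-\alpha)^R,\qquad R=\frac{\theta_K^{-2\tau}+(1-\theta_K)^{-2\tau}}{(m\theta_K)^{-2\tau}+(1-m\theta_K)^{-2\tau}}.\tag{2.2}$$
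*If $\tau>0$, this limit equals $1-\alpha$ if and only if $m=1$ or $m=1/\theta_K-1$.*

*(c) Let $L$ be as in (b), with $\tau>0$. For all nonnegative weights satisfying (M), $\liminf C_n\ge(1-\alpha)^R$, where we set $R=0$ if $m\theta_K\notin(0,1)$.*

The next theorem sets limits on further improvement. Its four parts concern the weights, the denominator, the width of the band and the bandwidth.

**Theorem 3.** *Assume (K) and (M). In (a)–(c), let $f$ be a finite normal mixture or a Student density, and let $1/5<\delta<1$.*

*(a) If $\Psi(s)\in(0,\infty]$ for some $s\le1/(2\lambda)$, then $C_n\to1$. For Gaussian weights,*
$$\hat c_n/T_n\ge\sqrt{K(0)/\lambda}-o_P(1),$$
*so that $C_n\to1$ for every nonuniform kernel.*

*(b) If the suprema in $M_n$ and $M_{nn}$ are taken over $\mathbb R$, the coverage of the resulting bootstrap band tends to zero.*

*(c) For each $\varepsilon\in(0,1)$, with probability tending to one there is a point $t$ with $f_n(t)=0$ and $f(t)\ge(1-\varepsilon)u_n^2/(4Anh)$.*

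*(d) For $2\le\beta\le4$, the density proportional to $|t|^\beta e^{-t^2}$ satisfies (f) and (T), but $C_n\to0$ if $0<\delta<1/(1+\beta)$.*

For the schemes in Theorem 2(c), the upper edge of (2.1) on $\{f_n=0\}$ is $(1+o_P(1))\lambda u_n^2/(nh)$. For the densities in (c), no asymptotically valid band whose upper edge is constant on that set can improve this order.

**Proof of Theorem 2.** Positive constants $c,C$ do not depend on $n$ or on location. Put $x_i=X_i/h$ and
$$N(x)=nhf(hx),\qquad S(x)=\sum_iK(x-x_i),\qquad S^*(x)=\sum_iw_iK(x-x_i).$$
With $\rho(a,b)=|a-b|/\sqrt{\max(a,b)}$, we have $T_n=\sup_x\rho(S(x),N(x))$.

The number $e_n=(nh^{1+\beta})^{1/\beta}$ is a negative power of $n$. By (f), $f$ is bounded, $N^{1/\beta}$ is $Ce_n$-Lipschitz, and $|N''|\le Ce_n^2N^{1-2/\beta}$. Using the symmetry of $K$, we obtain, for bounded $|y-x|$,
$$|N(y)-N(x)|\le Ce_n(1+N(x)),\qquad |ES(x)-N(x)|\le Ce_n\sqrt{1+N(x)}.\tag{2.3}$$
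Since $c\le L(y_n)\le1/y_n$, we also have $u_n^2\asymp\log n$.

*Step 1. Reduction to a Poisson sample.* For $b>0$ and real $a$, $|\partial\rho/\partial a|\le b^{-1/2}$. Also $\sup S\le Cnh+O_P(\sqrt n)$. Hence
$$\Big|T_{nn}-\sup_x\rho(S^*(x),S(x))\Big|\le|\bar w-1|\sup_x\sqrt{S(x)}=o_P(1/u_n).\tag{2.4}$$

Let $B_n=\{t:nhf(t)\le\log^8n\}$, so that $F(B_n)\to0$. The binomial $(n,F(B_n))$ law is within $F(B_n)$, in total variation, of the Poisson law with the same mean. We can therefore couple the weighted sample with a weighted Poisson sample of mean size $n$ so that, with probability tending to one, the two coincide on $B_n$. Outside $B_n$ we take both to be initial segments of one i.i.d. sequence. They then differ by $O_P(\sqrt n)$ surplus points.

These points affect only those $x$ with $N(x)\ge\frac12\log^8n$, a set covered by at most $n$ unit intervals. By Chernoff's inequality and a union bound, the following hold at all such $x$ with probability tending to one:

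- $S(x)\ge cN(x)$ in both samples;
- at most $C(1+N(x)n^{-1/2})\log n$ surplus points lie within distance $A$ of $x$;
- all weights are at most $C\log n$ in absolute value.

For $a\ge0$, both partial derivatives of $\rho$ are bounded by $b^{-1/2}$. With nonnegative weights, the surplus points thus change $\rho(S,N)$ and $\rho(S^*,S)$ by at most
$$C\log^2n\,(\log^{-4}n+\sqrt h)=o(1/u_n).$$

Poisson(1) weights are the counts produced by a Poisson$(n)$ number of draws from the empirical distribution $F_n$. We have $F_n(B_n)=o_P(1)$, and with probability tending to one the windows just considered have $F_n$-mass at most $CN(x)/n$. The same coupling, applied to $F_n$, shows that Efron's statistic is within $o_P(1/u_n)$ of the Poisson-weighted statistic.

By Markov's inequality, all these errors remain negligible conditionally on the locations in both samples. From now on, $\{x_i\}$ is a Poisson process with intensity $N(x)$ and i.i.d. marks $w_i$.

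*Step 2. The level.* Condition (T) gives
$$\int_{\{N\le\log^3n\}}N(x)\,dx\le u_n^Ce^{u_n^2/2}.\tag{2.5}$$
Write $g(x)=g_n(hx)$ and $\omega_\theta=e^{-\theta g}+e^{-(1-\theta)g}$, so that $\int\omega_\theta=2V_n(\theta)$. Fix $\theta\in(0,1)$. The set $\{N>\log^3n\}$ has measure $e^{u_n^2/2}$, and $c\le\omega_\theta\le2$ on it. Everywhere, $\omega_\theta\le CNe^{-cg}$. It follows from (2.5) that
$$c\le V_n(\theta)e^{-u_n^2/2}\le u_n^C,\qquad \int_{\{N\le2u_n^{11/2}\}}\omega_\theta=o(V_n(\theta)).\tag{2.6}$$
Consequently the level $u=d_n(\theta)+z/u_n$ satisfies
$$u=u_n+O(u_n^{-1}\log u_n),\qquad p(u)V_n(\theta)\to e^{-z}.\tag{2.7}$$

An *exceedance* is a point where $\rho(S,N)>\sqrt\lambda\,u$ or, in the bootstrap case, where $\rho(S^*,S)>\sqrt\lambda\,u$. In Steps 3 and 4, $I$ is an interval of fixed length, $J=I+[-A,A]$, and $N_0$ is the value of $N$ at the left endpoint of $I$. Constants may depend on the length $|I|$.

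*Step 3. Intervals with few observations.* The function $(x-1)^2/(2\lambda\max(x,1))$ is convex, and its Legendre transform is $s+q(s)$. Hence
$$\frac{\rho(a,b)^2}{2\lambda}=\max_{s\le1/(2\lambda)}\{s(a-b)-q(s)b\},\qquad b>0.\tag{2.8}$$
If $a\ge0$, the maximum may be restricted to $\Sigma$, and $b=0$ is also allowed. Put
$$\Psi_0(s)=\int(e^{sK}-1-sK)-q(s).$$

**Lemma 2.1.** *On $\Sigma$ we have $\Psi_0(s)\le-c|s|^3$ and, under (W), $\Psi(s)\le-c|s|^3$. Poisson(1) and Mammen's weights satisfy (W).*

*Proof.* We use two elementary inequalities:
$$e^y-1-y\le\frac{y^2}{2(1-y/3)}\quad(y<3),\qquad q(s)\ge\frac{\lambda s^2}{2(1-\lambda s)}\quad\Big(0\le s\le\frac1{2\lambda}\Big).\tag{2.9}$$
For the first, $y^2/2-(1-y/3)(e^y-1-y)$ is convex and vanishes at zero together with its derivative. The second follows from $(1+\sqrt{1-2\lambda s})^2\le4(1-\lambda s)$.

For $s>0$, (2.9) and $K\le2\lambda$ give $\Psi_0(s)\le-\lambda^2s^3/6$. For $s<0$, use $e^{-y}-1+y-y^2/2\le-cy^3$ on $[0,2]$. Next, Taylor's formula gives
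$$\Psi(s)=-\tfrac12\lambda^2|s|^3\big\{m\theta_K\mathbf 1_{s<0}+(1-m\theta_K)\mathbf 1_{s>0}\big\}+O(s^4).$$
The bound for $\Psi$ follows from this, continuity and (W).

Now take Poisson weights, for which $m=1$. Let $\sigma=\lambda|s|>0$ and $k=K/\lambda$. Write $\langle\cdot\rangle$ for the average with respect to $K(x)dx$, so that $0<k\le2$ almost surely and $\langle k\rangle=1$. If $\log Ee^{\{s(w-1)-q(s)\}K}\le H$, then
$$\lambda\Psi(s)\le\langle H/k\rangle+\big\langle H^2e^{\max(H,0)}/(2k)\big\rangle.\tag{2.10}$$

For $s<0$ we have $\sigma\le1$, and (2.9) allows $H=\sigma^2k(\tilde k-1)/2$ with $\tilde k=k/(1+\sigma k/3)$. By Jensen's inequality,
$$\langle H/k\rangle=-\frac{\sigma^3}6\Big\langle\frac{k^2}{1+\sigma k/3}\Big\rangle\le-\frac{\sigma^3}8.$$
Also $(\tilde k-1)^2e^{\max(H,0)}<1$. This is clear if $\tilde k\le1$, and otherwise $\tilde k-1\le e^{-2\sigma/3}$ and $H\le\sigma$. The second term of (2.10) is thus smaller than $\sigma^4/8$, and $\Psi(s)<0$.

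For $s>0$ we have $\sigma\le1/2$. Take $H=\sigma^2k(ak-b)/2$, where $a=(1-2\sigma/3)^{-1}$ and $b=(1-\sigma)^{-1}$. The first term of (2.10) is $-ab\sigma^3/6$. Since $|ak-b|\le b$ and $H\le1/2$, the second is smaller than $b^2\sigma^4/4$. As $\sigma b/a\le2/3$, again $\Psi(s)<0$.

Finally, Mammen's law has the same first three moments as Poisson(1). The cubic Hermite interpolant of $w\mapsto e^{tw}$ at its two atoms lies below $e^{tw}$, because the fourth derivative is nonnegative. Taking expectations shows that Mammen's moment generating function is at most the Poisson one. The same inequality therefore holds for $\Psi$. $\square$

**Lemma 2.2.** *Let $N_0<u_n^{11/2}$ and $\mu=\int_JN$. In the bootstrap case assume (W). The probability of an exceedance in $I$ is at most*
$$u^C\mu\exp(-u^2/2-cu^{1/4}).$$

*Proof.* We begin with the bootstrap. By (2.8), an exceedance implies $\sum_i\phi_{s,x}(x_i,w_i)>u^2/2$ for some $(s,x)\in\Sigma\times I$, where
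$$\phi_{s,x}(y,w)=\{s(w-1)-q(s)\}K(x-y).$$
Divide $\Sigma\times I$ into $O(u^{24})$ cells with sides at most $u^{-12}$. Fix a cell and a point $(s,x)$ in it, and let $\bar\phi$ be the supremum of these functions over the cell. Since $q$ is Hölder continuous of order $1/2$ and $K$ has bounded variation,
$$\int_J(\bar\phi-\phi_{s,x})\,dy\le C(1+w)u^{-6},\qquad \bar\phi\le wK(0)/(2\lambda)+C.$$
Moreover, $E\phi_{s,x}\le0$ and $|\phi_{s,x}|\le C|s|(1+w)$. For small $\eta>0$, the exponential moment in (W) and Lemma 2.1 now give
$$\int_JE\big(e^{(1+\eta)\bar\phi}-1\big)dy\le\Psi(s)+C\eta s^2+Cu^{-6}\le C\eta^3+Cu^{-6}.$$
By (2.3), $N=N_0+o(1)$ on $J$. The exponential formula for Poisson processes yields
$$P\Big\{\sum_i\bar\phi(x_i,w_i)>u^2/2\Big\}\le C\exp\{-(1+\eta)u^2/2+C\eta^3u^{11/2}\}.$$
Take $\eta=c_1u^{-7/4}$ with $c_1$ small, and sum over the cells. This proves the assertion when $\mu\ge1$. If $\mu<1$, note that an exceedance requires a point in $J$. The expectation of $\exp\{(1+\eta)\sum\bar\phi\}$ over that event is at most $e^{C\mu}-1\le C'\mu$, which supplies the factor $\mu$.

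For the original statistic, (2.8) leads to $\sum_isK(x-x_i)-(s+q(s))N(x)$. Its nonrandom term varies by $o(1)$ over a cell, and the same computation applies with $\Psi_0$ in place of $\Psi$. When $\mu<1$, $N$ is bounded on $I$, so an exceedance again requires a point in $J$. $\square$

*Step 4. Intervals with many observations.* Let $W$ be a Wiener process and $Y(x)=\lambda^{-1/2}\int K(x-y)\,dW(y)$. The correlation function $r$ of $Y$ is nonnegative and Lipschitz, and $1-r(x)\ge c\min(x^2,1)$. Near zero, $1-r(x)\sim K_1|x|$ if $K_1>0$, and $1-r(x)\sim K_2x^2$ otherwise. We need two published results.

The first is Pickands' theorem (Leadbetter, Lindgren and Rootzén (1983), Theorem 12.2.9), which here states that
$$P\{\sup_IY>u\}\sim|I|p(u),\qquad u\to\infty.\tag{2.11}$$

The second is due to Sakhanenko (1984). Take $j\ge2$ independent centered variables $\xi_i$ with $E\xi_i^2\ge c$ and $Ee^{c|\xi_i|}\le C$. They can be coupled with independent centered normal variables of the same variances so that the maximal difference of the partial sums exceeds $C'(\log j+k)$ with probability at most $e^{-k}$, for all $k>0$. Here $C'$ depends only on $c$ and $C$.

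Skewness corrections like the one in the next lemma appear, for smooth fields, in Rabinowitz and Siegmund (1997) and Nardi, Siegmund and Yakir (2008). Our proof uses the change of measure of Siegmund and Yakir (2000) and allows $K$ to jump.

**Lemma 2.3.** *Let $u^2\asymp\log n$ and $N_0\ge u^{11/2}/2$. Give the Poisson points i.i.d. marks $\zeta_i$ with $E\zeta^2=1+O(u^2/N_0)$ and $Ee^{c|\zeta|}\le C$. Put*
$$Z(x)=\frac{\sum_i\zeta_iK(x-x_i)-E\sum_i\zeta_iK(x-x_i)}{\sqrt{\lambda N_0}},\qquad \kappa=\frac{\lambda_3E\zeta^3}{\lambda^{3/2}\sqrt{N_0}}.$$
*Then, uniformly over such intervals and marks,*
$$P\{\sup_IZ>u\}=(1+o(1))\,|I|\,p(u)\,e^{\kappa u^3/6}.$$

*Proof.* Let $v=u-\kappa u^2/2=u+O(u^{-3/4})$ and $b=v/\sqrt{\lambda N_0}=O(u^{-7/4})$. Expanding the exponential formula gives
$$\Lambda_x:=\log Ee^{vZ(x)}=v^2/2+\kappa v^3/6+O(u^4/N_0+u^2e_n).$$
Thus, uniformly on $I$,
$$\Lambda_x-vu=-u^2/2+\kappa u^3/6+o(1).\tag{2.12}$$

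Let $dP_x=e^{vZ(x)-\Lambda_x}dP$. Under $P_x$ the marked process is Poisson, with its intensity at $(y,\zeta)$ multiplied by $e^{b\zeta K(x-y)}$. The function $r_2(y)=\lambda_3^{-1}\int K^2(t)K(t+y)\,dt$ is Lipschitz, and $r_2(0)=1$. A second expansion gives
$$\begin{aligned}E_xZ(y)&=v\,r(y-x)+\tfrac12\kappa v^2r_2(y-x)+O(u^3/N_0+ue_n)\\&=u\,r(y-x)+O(u^{-3/4}|y-x|+u^{-5/2}).\end{aligned}\tag{2.13}$$

Under $P$, and under each $P_x$, we can couple $Z$ with $Y$ so that, for $1\le k\le u^2$,
$$\sup_I|Z-EZ-Y|\le Cu^{-7/4}\sqrt k\quad\text{with probability at least }1-Ce^{-k},\tag{2.14}$$
where the mean is taken under the measure in question. To see this, divide $J$ into $\lceil N_0\rceil$ equal cells and apply Sakhanenko's theorem to the centered sums of the marks in the cells. A union bound controls the oscillations inside cells to the same order. The centered cumulative sum of the marks, divided by $\sqrt{N_0}$, is then within $C(\log N_0+k)/\sqrt{N_0}$ of a process $\int\sigma\,dW$, where $\sigma=1+O(u^{-7/4})$ is nonrandom. The maximum of $|\int(\sigma-1)dW|$ is at most $Cu^{-7/4}\sqrt k$ with probability at least $1-Ce^{-k}$. Integration by parts against $K$ gives (2.14).

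Let $\mathcal T\subset I$ be a regular grid with mesh of order $u^{-10}$. By the Gaussian maximal inequality, $Y$ oscillates by at most $u^{-2}$ on every grid cell, except with probability $O(e^{-u^2})$. Together with (2.14) for $k=u^2$, this shows that, for large $C_1$, the event
$$D=\{\sup_IZ>u,\ \max_{\mathcal T}Z>u-C_1u^{-3/4}\}$$
has probability $P\{\sup_IZ>u\}-O(e^{-u^2})$. The remainder is negligible because $\kappa u^3=O(u^{1/4})$. Multiplying and dividing by $\sum_{x\in\mathcal T}dP_x/dP$, and using (2.12), we get
$$P(D)=(1+o(1))e^{-u^2/2+\kappa u^3/6}\sum_{x\in\mathcal T}E_x\frac{\mathbf 1_D}{\sum_{y\in\mathcal T}e^{v(Z(y)-u)}}.\tag{2.15}$$
With $G_x(y)=u\,r(y-x)+Y(y)$, the corresponding Gaussian identity is
$$P\{\max_{\mathcal T}Y>u'\}=e^{-u^2/2}\sum_{x\in\mathcal T}E\frac{\mathbf 1\{\max_{\mathcal T}G_x>u'\}}{\sum_{y\in\mathcal T}e^{u(G_x(y)-u)}}.\tag{2.16}$$

We compare these sums term by term, using the coupling under $P_x$. Outside an event of probability $Ce^{-c\sqrt u}$, the bound (2.14) holds with $k=\sqrt u$, the oscillation bound holds, and $\sup_I|Y|\le u^{1/4}$. Then $\sup_I|Z-G_x|=o(1)$ by (2.13). For $|y-x|>u^{-1/3}$ both processes are below $u-cu^{1/3}$. For $|y-x|\le u^{-1/3}$ they differ by at most $\eta:=Cu^{-13/12}$. Therefore
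$$\mathbf 1\{\max_{\mathcal T}G_x>u+2\eta\}\le\mathbf 1_D\le\mathbf 1\{\max_{\mathcal T}G_x>u-2\eta\}.$$

The two denominators have ratio $1+o(1)$. Indeed, if $|G_x(y)-u|\le3u^{1/4}$, the exponents differ by $O(u\eta+u^{-1/2})=o(1)$. All other terms have $G_x(y)<u-3u^{1/4}$, and in either denominator their sum is negligible relative to the term $y=x$.

The integrand in (2.15) is always at most $e^{Cu^{1/4}}$. That in (2.16) is at most $2$ when $u'=u\pm2\eta$. The exceptional events therefore contribute $o(1)$ to either sum. Finally, since $u\eta\to0$, (2.11) and the oscillation bound give $P\{\max_{\mathcal T}Y>u\pm2\eta\}\sim|I|p(u)$. As $e^{u^2/2}p(u)\ge c$, the lemma follows. $\square$

Return to the level (2.7), suppose $N_0\ge\frac34u_n^{11/2}$, and put $\gamma=u\sqrt{\lambda/N_0}/2$. On $I$ we have $\gamma u^2=g(x)+o(1)$ and $\gamma^2u^2=o(1)$. The exponent in Lemma 2.3 is $\kappa u^3/6=\theta_K\gamma u^2E\zeta^3$. For $b>0$, the inequality $\rho(a,b)>\sqrt\lambda\,u$ means that
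$$b-a>u\sqrt{\lambda b}\qquad\text{or}\qquad a-b>\lambda u^2/2+u\sqrt{\lambda b+\lambda^2u^2/4}.\tag{2.17}$$

Take first $(a,b)=(S,N)$. By (2.3), the two alternatives become
$$Z>u+o(1/u)\ \text{ with }\zeta=-1,\qquad Z>u+\gamma u+o(1/u)\ \text{ with }\zeta=1,$$
with uniform error terms. Since $p(u+\gamma u)\sim p(u)e^{-\gamma u^2}$, Lemma 2.3 shows that they occur somewhere in $I$ with probabilities asymptotic to $|I|p(u)e^{-\theta_Kg}$ and $|I|p(u)e^{-(1-\theta_K)g}$.

Now take $(a,b)=(S^*,S)$. By (2.14), $\sup_I|S-ES|\le Cu\sqrt{N_0}$ except with probability $O(e^{-u^2})$. On this event
$$\frac{u\sqrt{\lambda S}}{\sqrt{\lambda N_0}}=u+\gamma\,\frac{S-ES}{\sqrt{\lambda N_0}}+O(u^3/N_0+ue_n).$$
The alternatives in (2.17) therefore have the same two thresholds as before, with marks $\zeta=-(w-1)-\gamma$ and $\zeta=(w-1)-\gamma$. These satisfy $E\zeta^2=1+\gamma^2$ and $E\zeta^3=\mp m+O(\gamma)$. The only change in the two probabilities is that $m\theta_K$ replaces $\theta_K$.

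If both alternatives occur in $I$, then (2.14), with $\zeta=1$ or $\zeta=w-1$, gives $\sup_IY-\inf_IY>2u-1$ outside an event of probability $O(e^{-u^2})$. Since $r\ge0$, the increments of $Y$ have variance at most $2$. By Borell's inequality the probability is at most $e^{-u^2+Cu}$, which is negligible. We have proved that
$$P\{\text{exceedance in }I\}=(1+o(1))\,p(u)\int_I\omega_\theta,\tag{2.18}$$
where $\theta=\theta_K$ for the original statistic and $\theta=m\theta_K$ for the bootstrap. Condition (W) was not used in this step.

*Step 5. Combining the intervals.* Take $u=d_n(\theta)+z/u_n$ with this $\theta$. Fix $\ell$, and divide the line into periods, each consisting of a block of length $\ell$ and a gap of length $2A$. Call a period *dense* if $N\ge u_n^{11/2}$ at its left endpoint.

By Lemma 2.2, (2.5) and (2.7), the probability of an exceedance outside the dense periods is at most $u^Ce^{-cu^{1/4}}\to0$. On each dense period, $\omega_\theta$ is constant up to a factor $1+o(1)$. By (2.6), (2.7) and (2.18), the sums of the exceedance probabilities over the dense blocks and over the dense gaps tend respectively to
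$$2e^{-z}\frac{\ell}{\ell+2A}\qquad\text{and}\qquad2e^{-z}\frac{2A}{\ell+2A}.$$
Exceedances in different blocks are independent, and their probabilities tend to zero uniformly. Letting $n\to\infty$ and then $\ell\to\infty$ proves (a).

For (b), let $\pi_j$ be the probability, given the points $x_i$, of a bootstrap exceedance in the $j$th dense block $I$. The $\pi_j$ are independent, and the conditional probability of no exceedance in these blocks is $\prod_j(1-\pi_j)$.

Except with probability $O(e^{-u^2})=o(E\pi_j)$, we have $S\ge N_0/2$ on $I$, and $J$ contains at most $CN_0$ points. An exceedance then requires $\sup_I|S^*-S|\ge cu\sqrt{N_0}$. Summation by parts and Kolmogorov's inequality give $\pi_j\le C/u^2$. Hence
$$\sum_jE\pi_j^2=o\Big(\sum_jE\pi_j\Big).\tag{2.19}$$
It follows that $\sum\pi_j-\sum E\pi_j\to0$ and $\max\pi_j\to0$ in probability. Thus $\prod(1-\pi_j)\to\exp\{-2e^{-z}\ell/(\ell+2A)\}$ in probability. Markov's inequality handles the gaps and the remaining periods, and letting $\ell\to\infty$ proves (b). Part (c) follows from Lemma 2.1 and Step 1. $\square$

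**Proof of Corollary 2.1.** Define $z_\alpha$ by $\exp(-2e^{-z_\alpha})=1-\alpha$. Theorem 2(b) gives $\hat c_n/\sqrt\lambda=d_n(m\theta_K)+(z_\alpha+o_P(1))/u_n$. The convergence in Theorem 2(a) is uniform in $z$, so
$$C_n=(1-\alpha)^{V_n(\theta_K)/V_n(m\theta_K)}+o(1).$$
This proves (a). For (b), put $a_n=\lambda u_n^6/(4nh)$. By Fubini's theorem, the monotonicity of $L$ and Potter's bounds,
$$\int e^{-\theta g_n(t)}dt=\int_0^\infty e^{-s}L(\theta^2a_n/s^2)\,ds\sim\Gamma(1+2\tau)\,\theta^{-2\tau}L(a_n).$$
This gives (2.2). For $\tau>0$, the function $\theta^{-2\tau}+(1-\theta)^{-2\tau}$ is strictly convex and symmetric about $1/2$. Thus $R=1$ exactly when $m\theta_K\in\{\theta_K,1-\theta_K\}$.

For (c), restrict the bootstrap supremum to the dense periods, which can only reduce it. If $0<m\theta_K<1$, Steps 1, 4 and 5 give the limit law of this restricted statistic without Lemma 2.2, and the bound follows.

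Otherwise $\omega_{m\theta_K}\ge1\ge\omega_\theta/2$ for every $\theta\in(0,1)$. At the level $u=d_n(\theta_K)+z/u_n$, (2.18) then gives $\liminf\sum E\pi_j\ge c\lim V_n(\theta)/V_n(\theta_K)$, with $c$ independent of $\theta$. Letting $\theta\downarrow0$ shows that $\sum E\pi_j\to\infty$. By (2.19), $\sum\pi_j\to\infty$ in probability. Since $z$ is arbitrary, $C_n\to1$. $\square$

**Proof of Theorem 3.** For finite normal mixtures $|f'/f|\le C(1+|t|)$, and for Student densities $|f'/f|\le C/(1+|t|)$. In either case, for any sequence $N_0\in[1,\log^2n]$, there is an interval of length $e^{(1-o(1))u_n^2/2}$ on which $N(x)\sim N_0$. It contains $e^{(1-o(1))u_n^2/2}$ disjoint windows of any fixed length. These lie in $B_n/h$, so by Step 1 we may regard their contents as independent Poisson samples. Therefore an event with probability at least $e^{-(1-c)u_n^2/2}$ in each window occurs in some window with probability tending to one.

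(a) Write $\phi(x,w)=\{s(w-1)-q(s)\}K(x)$. By monotone convergence, there is a finite $B$ such that
$$a:=\int_{-A}^A\big(E[e^\phi\mathbf 1_{|w|\le B}]-1\big)dx>0.$$
Let $b=\int_{-A}^AE[\phi e^\phi\mathbf 1_{|w|\le B}]\,dx$. Since $ye^y\ge e^y-1$, we have $b\ge a$.

In the window $[x-A,x+A]$, multiply the marked intensity by $e^{\phi(x-\cdot,w)}\mathbf 1_{|w|\le B}$, and put $U=\sum_i\phi(x-x_i,w_i)$. Let $N_0\to\infty$. Under the new law, $U/N_0\to b$ in probability, and the likelihood ratio equals $\exp\{U-N_0(a+o(1))\}$. Under the original law, therefore, for large $n$,
$$P\{U>N_0(b-a/8)\}\ge\exp\{-N_0(b-3a/4)\}.$$
Choose $N_0=u_n^2/(2b-a)$. The event then occurs in some window with probability tending to one. By (2.8) and (2.4), $P\{T_{nn}>(1+c)\sqrt\lambda\,u_n\}\to1$, and hence $P\{\hat c_n\ge(1+c)\sqrt\lambda\,u_n\}\to1$. Theorem 2(a) gives $T_n/(\sqrt\lambda\,u_n)\to1$ in probability, so $C_n\to1$.

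For Gaussian weights, take $N_0=1$, $\varepsilon\in(0,1)$ and windows of length $2A+1$. Consider the event that a window contains exactly one point, located in its central unit interval, with $w_i-1<-(1-\varepsilon)u_n$. Its probability is $\exp\{-((1-\varepsilon)^2+o(1))u_n^2/2\}$. At such a point, $\rho(S^*,S)=|w_i-1|\sqrt{K(0)}$. Hence $\hat c_n\ge(1-o_P(1))\sqrt{K(0)}\,u_n$. Finally, $K(0)>\lambda$ unless $K$ is uniform.

(b) Order the weights according to the data. By Bernstein's inequality and a union bound, there is a random variable $H_n=O_P(\log n)$ such that every sum of $j$ consecutive terms $w_i-\bar w$ is at most $H_n\sqrt j$ in absolute value. By K(i), the points with $K(x-x_i)>y$ are consecutive. If $j(y)$ is their number, the Cauchy–Schwarz inequality gives
$$\Big|\sum_i(w_i-\bar w)K(x-x_i)\Big|\le H_n\int_0^{K(0)}\sqrt{j(y)}\,dy\le H_n\sqrt{K(0)S(x)}.$$
Thus, for every density and bandwidth, with all suprema taken over $\mathbb R$,
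$$T_{nn}\le M_{nn}=O_P(\log n).\tag{2.20}$$
By Markov's inequality, the conditional quantiles are also $O_P(\log n)$.

At the largest observation $X_{(n)}$ we have $n(1-F(X_{(n)}))=O_P(1)$, and the hazard rate there is $O_P(\sqrt{\log n})$. Hence $nhf(X_{(n)})=O_P(h\sqrt{\log n})$, whereas $nhf_n(X_{(n)})\ge K(0)$. It follows that $P\{M_n>h^{-1/3}\}\to1$, which proves (b).

(c) A window of length $2A$ is empty with probability $e^{-(2A+o(1))N_0}$. Take $N_0=(1-\varepsilon/2)u_n^2/(4A)$.

(d) Condition (f) follows by differentiation, and $L$ is slowly varying. Since $f(0)=0$, we have $T_n\ge\sqrt{S(0)}$. Here $ES(0)\asymp nh^{1+\beta}$, which is a positive power of $n$, and $\operatorname{Var}S(0)\le K(0)ES(0)$. Together with (2.20), this gives $C_n\to0$. $\square$

### 2.1 Numerical Examples

The figures below are values of the limits proved above, not simulation results. The third column gives the second admissible skewness in Corollary 2.1(b). The last column gives the lower bound in Theorem 3(a) for the factor by which Gaussian weights inflate the critical value.

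| Kernel | $\theta_K$ | $1/\theta_K-1$ | $\sqrt{K(0)/\lambda}$ |
|---|---|---|---|
| Uniform | 1/3 | 2 | 1 |
| Epanechnikov | 5/14 | 9/5 | 1.118 |
| Triangular | 3/8 | 5/3 | 1.225 |
| Gaussian, truncated at $\pm5$ | 0.385 | 1.598 | 1.189 |

Mojirsheibani (2010) used a normal mixture, the last kernel in the table and Gaussian weights. In that setting the critical value for (2.1) is asymptotically more than 18% too large. Changing to Poisson weights makes the band asymptotically exact for every $1/5<\delta<1$.

For the uniform kernel, the standard exponential weights underlying Rubin's (1981) Bayesian bootstrap satisfy (W). The inequality to be checked is $-\log(1-\sigma)-\sigma<\lambda q(\sigma/\lambda)$ for nonzero $\sigma\in[-1,1/2]$, and it follows by comparing derivatives. These weights have $m=2$, so both values of the skewness in Corollary 2.1(b) occur.

For Cauchy data, $\tau=1/2$ and (2.2) reduces to $R=m(1-m\theta_K)/(1-\theta_K)$. At the nominal level 95% we obtain the following.

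1. With the uniform kernel, an equal mixture of the Poisson and exponential laws satisfies (W), because $\Psi$ is affine in the law of $w$. It has $m=3/2$, and the coverage tends to $0.95^{9/8}\approx0.944$.
2. With the Epanechnikov kernel and exponential weights, the lower limit of the coverage is at least $0.95^{8/9}\approx0.955$.
3. With weights equal to $0$ or $2$ with equal probabilities, the coverage tends to one for every kernel satisfying (K).

All of these weights are valid on $[0,1]$ by Mojirsheibani's theorem when $1/5<\delta<1/2$. We have not determined the behavior at $\delta=1/(1+\beta)$, nor the exact limiting coverage in general for weights that have $\Psi\le0$ but do not satisfy (W).

## References

[1] Bickel, P. and M. Rosenblatt. (1973). On some global measures of the deviations of density function estimates. *Annals of Statistics,* **1**, 1071-1095.

[2] Boucheron, S., O. Bousquet, and G. Lugosi. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics,* **9**, 323-375.

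[3] Chernozhukov, V., D. Chetverikov, and K. Kato. (2014). Anti-concentration and honest, adaptive confidence bands. *Annals of Statistics,* **42**, 1787-1818.

[4] Deng, H. and C.-H. Zhang. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Annals of Statistics,* **48**, 3643-3671.

[5] Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Annals of Statistics,* **7**, 1-26.

[6] Giné, E., V. Koltchinskii, and L. Sakhanenko. (2004). Kernel density estimators: convergence in distribution for weighted sup-norms. *Probability Theory and Related Fields,* **130**, 167-198.

[7] Giné, E., V. Koltchinskii, and J. Zinn. (2004). Weighted uniform consistency of kernel density estimators. *Annals of Probability,* **32**, 2570-2605.

[8] Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

[9] Leadbetter, M. R., G. Lindgren, and H. Rootzén. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer-Verlag, New York.

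[10] Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Annals of Statistics,* **21**, 255-285.

[11] Mojirsheibani, M. (2010). A note on the weighted bootstrap approximation of the Bickel-Rosenblatt statistic. *Journal of Statistical Research,* **44**, 219-232.

[12] Nardi, Y., D. Siegmund, and B. Yakir. (2008). The distribution of maxima of approximately Gaussian random fields. *Annals of Statistics,* **36**, 1375-1403.

[13] Rabinowitz, D. and D. Siegmund. (1997). The approximate distribution of the maximum of a smoothed Poisson random field. *Statistica Sinica,* **7**, 167-180.

[14] Rubin, D. (1981). The Bayesian bootstrap. *Annals of Statistics,* **9**, 130-134.

[15] Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed (in Russian). *Trudy Instituta Matematiki (Novosibirsk),* **3**, 4-49.

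[16] Siegmund, D. and B. Yakir. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli,* **6**, 191-213.
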